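# Training Data Minimization with a Black-Box Submodular Utility Has a Threshold at log log n Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training-data minimization seeks a view of a table that supports a learning task at the least re-identification risk. A constant-factor guarantee was recently given, assuming a supermodular risk of bounded curvature and a fixed utility resolution. We determine what is achievable without these assumptions, for $n$-row binary tables, $k$-anonymity risk, and monotone submodular utilities accessed by value queries.

Suppose that some attribute set keeps all the utility and is $(n/\kappa)$-anonymous on the full table. If $\kappa\le\log\log n-\omega(1)$, a polynomial-time algorithm finds an $n^{1-o(1)}$-anonymous view with 99% of the utility and of the rows. If $\kappa=\omega(\log\log n)$, no algorithm making polynomially many queries reliably finds even a 2-anonymous view with 1% of each. The lower bound is unconditional and allows unlimited computation on the table. Against the best lossless view, the optimal bicriteria approximation ratio is therefore $(1\pm o(1))\log n/\log\log\log n$. For utilities that depend only on the induced partition of the rows it is $\Theta(\log n/\log\log n)$, where the constant in the lower bound depends on the query exponent.

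## 1 INTRODUCTION

Guo, Liu, Fan and Jin [1] formulate the Data Minimization Problem (DMP): drop records and coarsen attributes so that re-identification risk is least, subject to a utility constraint. They show that DMP is NP-complete and give a greedy framework, TRIM. Their Theorem 5 bounds its risk by a constant times the optimum. It assumes that utility is monotone submodular with a fixed resolution, and that risk is supermodular with bounded curvature. The risk of an actual table need not be supermodular.

**Table 1: Eight records over four binary attributes.**

| attribute | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ | $t_6$ | $t_7$ | $t_8$ |
|---|---|---|---|---|---|---|---|---|
| $x$ | 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 |
| $y$ | 0 | 0 | 1 | 1 | 0 | 0 | 1 | 1 |
| $z$ | 0 | 1 | 0 | 1 | 0 | 1 | 0 | 1 |
| $w$ | 0 | 0 | 1 | 1 | 1 | 1 | 0 | 0 |

**Example 1:** Suppose that any three attributes of Table 1 suffice for a task. Releasing $\{x,y,w\}$ leaves four classes of two records. Every other triple singles out every record. Attribute $w$ halves the class size when released alone, but costs nothing after $x$ and $y$. □

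Safe views can thus come from dependencies among attributes, and a table may contain superpolynomially many such views. Each utility evaluation may require training a model. How much anonymity can one secure with polynomially many evaluations?

**Contributions & Organization.** We answer this for binary tables and monotone submodular utilities. Let OPT be the least risk, in bits, of a view that loses no utility and no row, and let $\kappa=2^{\mathsf{OPT}}$. Algorithms may lose any fixed fraction of the utility and of the rows.

*(1) An upper bound (Section 4).* A simple greedy algorithm attains risk $O(2^{\kappa})$, which is doubly exponential in OPT.

*(2) A matching lower bound (Section 5).* This is the main result. For $C\log\log n\le\kappa\le\sqrt{\log n}$, finding a 2-anonymous view takes $n^{\Omega(\kappa/\log\log n)}$ utility queries. So the double exponential is necessary, and the optimal ratio is $(1\pm o(1))\log n/\log\log\log n$. The trivial ratio is $\log n$.

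*(3) Information-determined utilities (Section 6).* If utility depends only on how the released attributes partition the rows, the optimal ratio is $\Theta(\log n/\log\log n)$ for each fixed polynomial query budget.

Section 2 reviews earlier work and Section 3 fixes the model. Full proofs are in the appendices.

## 2 BACKGROUND AND RELATED WORK

**Key concepts.** Logarithms are to base 2. A set function $u$ is *submodular* if $u(S)+u(S')\ge u(S\cup S')+u(S\cap S')$, and *supermodular* if the reverse inequality holds. A *matroid rank function* is an integer-valued monotone submodular function that vanishes on $\emptyset$ and grows by at most 1 per element. We *normalize* it by dividing by its maximum.

**Related work.** Three lines of work are closest.

*(1) Hardness of anonymization.* Generalization with tuple suppression goes back to Samarati [2]. NP-hardness and APX-hardness are known for fixing $k$ and minimizing the amount suppressed [3, 4]. The NP-hardness proof in [1] is from Knapsack and gives no approximation gap. We instead maximize anonymity, and separate $k=n^{1-o(1)}$ from $k=1$ without a complexity assumption.

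*(2) Submodular utility with non-additive cost.* Srivastava and Teng [5] analyze the ratio greedy rule for supermodular costs of bounded curvature. Iyer and Bilmes [6] treat submodular costs. Oracle lower bounds for such costs, following Svitkina and Fleischer [7], hide a cheap set inside the *cost* oracle. That is impossible here, because the algorithm reads the table and so knows the risk of every view.

*(3) Sources of the technique.* Our utilities are the matroids of Balcan and Harvey [8], which allow each set in a nearly disjoint family to be given low or high rank independently. We reprove the version we need. Small cliques as hyperedges, with an exponential gap, appear in the conditional hardness of Densest $k$-Subhypergraph by Manurangsi, Rubinstein and Schramm [9]. We also use the planting argument (see [10]) and an overlap gap in the sense of [11].

In [8] the nearly disjoint family can be chosen freely. Here it must account for *every* 2-anonymous view of a table that keeps many rows. Its members must also be exponentially larger than the number of classes they induce. Constructing such a table is the new step.

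## 3 MINIMIZATION WITH A BLACK-BOX UTILITY

### 3.1 Risk and Utility

**Privacy risk.** A table has rows $[n]$ and a set $E$ of $m$ binary attributes. A binary attribute can only be kept or suppressed, so a *view* is a pair $(S,R)$ with $S\subseteq E$ and $\emptyset\ne R\subseteq[n]$. Rows of $R$ that agree on $S$ form a *class*. The view is *$k$-anonymous* if every class has at least $k$ rows. With $k(S,R)$ the smallest class size, put
$$\mathsf{risk}(S,R)=\log\frac{n}{k(S,R)}\in[0,\log n].$$
This is the exact-QI leakage of [1, Proposition 1] for the retained individuals, measured from the fully suppressed $n$-row table.

**Utility.** A *utility* is a monotone submodular $u:2^E\to[0,1]$ with $u(\emptyset)=0$ and $u(E)=1$. A *query* returns $u(S)$ for a chosen $S$. We call $u$ *information-determined* if $u(S)=u(S')$ whenever $S$ and $S'$ induce the same partition of $[n]$.

### 3.2 Problem Formulation

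Fix $\alpha\in(0,1)$. A view is *$\alpha$-adequate* if $u(S)\ge\alpha$ and $|R|\ge\alpha n$. Asymptotic notation may hide dependence on $\alpha$.

- *Input*: A table, and query access to a utility $u$.
- *Output*: An $\alpha$-adequate view.
- *Objective*: Low risk relative to $\mathsf{OPT}=\min\{\mathsf{risk}(S,[n]):u(S)=1\}$.

An algorithm has *ratio* $\phi(n)$ if, on every instance and with probability at least $2/3$, it returns an $\alpha$-adequate view of risk at most $\phi(n)\cdot\mathsf{OPT}$.

**Relation to DMP.** Take $U(S,R)=\frac12(u(S)+|R|/n)$, which is monotone submodular in the retained attributes and rows. A view that degrades $U$ by at most $\epsilon<1/2$ is $(1-2\epsilon)$-adequate, and the DMP optimum is at most OPT. Our lower bounds therefore apply to DMP at every fixed tolerance below $1/2$. Our upper bound is bicriteria: it competes with OPT, and not with optima that themselves delete rows.

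Our hard instances do not satisfy the hypotheses of [1, Theorem 5], so they do not contradict it. Supermodularity of the risk is, however, very restrictive when the rows are fixed.

**Proposition 1:** *If $S\mapsto\mathsf{risk}(S,[n])$ is supermodular, then at most $\log n$ attributes are nonconstant, and $n$ queries find an optimal lossless view.* □

**Proof:** A nonconstant attribute has risk at least 1. A supermodular function that vanishes on $\emptyset$ is superadditive, and risk never exceeds $\log n$. So one can keep all constant attributes and try every subset of the others. □

## 4 A DOUBLY EXPONENTIAL UPPER BOUND

A *bundle* is a maximal set of attributes that each induce the same partition of $[n]$. The algorithm combines the greedy rule [12] with tuple suppression [2].

*(1) Retention.* Start with the constant attributes. While $u(S)<\alpha$, add the bundle of greatest marginal utility. Let $j$ be the number of steps.

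*(2) Eviction.* Delete every class with fewer than $(1-\alpha)n/2^j$ rows.

**Theorem 2:** *Fix $\alpha\in(0,1)$ and let $\kappa=2^{\mathsf{OPT}}$. On binary tables, the algorithm runs in polynomial time and returns an $\alpha$-adequate view of risk $O(2^\kappa)$. Its ratio is at most $(1+o(1))\log n/\log\log\log n$. For information-determined utilities the risk is $O(\kappa)$ and the ratio is at most $(1+o(1))\log n/\log\log n$.* □

**Proof sketch:** An optimal view has at most $\kappa$ classes, so it meets at most $2^\kappa$ bundles. Greedy uses a constant multiple of that number, and each bundle at most doubles the number of classes (Appendix A). □

For comparison, $(m+1)^{\kappa}$ queries find an optimal view when $\kappa$ is known. Any partition into at most $\kappa$ classes that is induced by attributes is induced by fewer than $\kappa$ of them. So it suffices to try each such small set together with all the attributes it determines.

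## 5 A MATCHING LOWER BOUND

**Theorem 3:** *Fix $\alpha\in(0,1)$. There is a constant $C$ such that the following holds for all large $n$ and all $\kappa$ with $C\log\log n\le\kappa\le\sqrt{\log n}$. There are a binary table with $n$ rows and at most $n$ attributes, and a family of normalized matroid rank functions, such that:*

*(a) every utility in the family has $\mathsf{OPT}\le\log\kappa$; and*

*(b) for every randomized algorithm making at most $n^{\kappa/(C\log\log n)}$ queries, some utility in the family makes it return an $\alpha$-adequate 2-anonymous view with probability at most $1/n$.* □

The exponent is thus within a factor $O(\log\log n)$ of that of exhaustive search.

**Overview.** The attributes are the $s$-cliques of a graph. Releasing the attributes inside one $t$-clique creates at most $t+1$ classes, although there are $\binom ts$ of them. Releasing attributes that touch $M$ vertices singles out most rows. We give full utility to one $t$-clique and almost none to small vertex sets far from it. The obstacle is submodularity, since low values on overlapping sets can force a low value on the hidden clique. We overcome it by placing $t$-cliques near their appearance threshold in a random graph, where dense sets fall into well-separated clusters.

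**Parameters.** Let $M=\lceil\log^3n\rceil$, and let $s$ be the least integer with $0.98^{s-1}\le M^{-5}$. Then $s=\Theta(\log\log n)$. For an integer $t$ with $2s\le t\le\sqrt{\log n}$, put
$$N=\lfloor n^{1/s}\rfloor,\quad r=\binom ts,\quad \ell=\Big\lceil\frac{16\ln N}{\alpha}\Big\rceil,\quad q=\Big\lceil\frac{7000\,t}{\alpha}\Big\rceil,\quad B=\lceil2\log n\rceil.$$
Throughout, $n$ is large. Then
$$t\log M=o(\log N),\qquad (B+2)\ell q\le M,\qquad r\ge2^s\ge M^5.\tag{1}$$

**The graph.** Each vertex $v$ carries a word $a_v\in[q]^\ell$. A *type* is a pair $(j,i)\in[\ell]\times[q]$, and $v$ *has* this type if $a_v(j)=i$.

**Lemma 4:** *There are a graph $G$ on $[N]$ and words $a_v$ such that:*

- *(G1) every set $W$ of at most $M$ vertices spans at most $0.51\,t|W|$ edges;*
- *(G2) adjacent vertices have no type in common;*
- *(G3) if $|W|\ge M$, then fewer than $\alpha\ell q/8$ types are had by fewer than $B$ vertices of $W$;*
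- *(G4) $G$ has at least $N^{t/200}/4$ cliques of size $t$.* □

**Proof sketch:** Draw random words, join vertices without a common type with probability $N^{-1.98/t}$, and plant one clique (Appendix B). □

**The clusters.** Let $E$ be the set of $s$-cliques of $G$, so $|E|\le N^s\le n$. Write $E[W]$ for those inside $W$, and $V(S)$ for the set of vertices used by $S\subseteq E$. For sets $A_j$, write $A(J)=\bigcup_{j\in J}A_j$.

**Lemma 5:** *There are sets $A_1,\dots,A_Q\subseteq E$ such that:*

- *(F1) $|A_i|\le4^t$, and $|A_i\cap A_j|\le r/M^5$ for $i\ne j$;*
- *(F2) if $|W|\le M$, then $|E[W]\setminus A(J)|\le r/M^3$ for some $J$ with $|J|\le M$;*
- *(F3) at least $N^{t/250}$ indices $i$ are* good*, meaning that $A_i\supseteq E[K]$ for some $t$-clique $K$.* □

**Proof sketch:** By (G1), two near-cliques of size about $t$ that share more than $t/2$ vertices almost coincide. Each $A_i$ comes from one cluster of near-cliques. A degeneracy ordering shows that few $s$-cliques of $W$ lie outside near-cliques (Appendix C). □

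**The utilities.** Put $b=\lceil r/M^2\rceil$ and $\tau=2M^2$. For $S\subseteq E$ and $I,J\subseteq[Q]$, define
$$h(S,J)=|S\cup A(J)|-\sum_{j\in J}(|A_j|-b),\qquad \rho_I(S)=\min\Big\{r,\ \min_{J\subseteq I,\ |J|\le\tau}h(S,J)\Big\}.$$
Let $u_0=\rho_{[Q]}/r$. For good $i$, let $u_i=\rho_{[Q]\setminus\{i\}}/r$.

**Lemma 6:** *Each $\rho_I$ is a matroid rank function. Moreover:*

- *(U1) $u_i(E[K])=1$ for every $t$-clique $K$ with $E[K]\subseteq A_i$;*
- *(U2) $u_0(S)\le3/M$ whenever $|V(S)|\le M$;*
- *(U3) for each $S$, we have $u_i(S)=u_0(S)$ for all but at most $\tau$ good indices $i$;*
- *(U4) if $u_i(S)<1$, then $|S|\le L:=\tau4^t+r$.* □

**Proof sketch:** The function $h$ is jointly submodular, and (F1) makes the restriction $|J|\le\tau$ harmless. Each value of $u_0$ is certified by at most $\tau$ clusters (Appendix D). □

**The table.** The attributes are the members of $E$. There are $n_0\ge n/2$ *main rows*, assigned to the $\ell q$ types as evenly as possible. Main row $z$ draws independent uniform bits $x_{z,v}$, for $v\in[N]$. By (G2), at most one vertex $v$ of a clique $e\in E$ has the type of $z$. The entry of $z$ at $e$ is $x_{z,v}$ if that vertex exists, and 0 otherwise. The other $n-n_0$ *extra rows* are arbitrary and fixed in advance. Only Section 6 needs them.

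**Lemma 7:** *With probability $1-o(1)$:*

- *(T1) for every $t$-clique $K$, the zero pattern on $E[K]$, and every pattern taken there by a main row, is taken by at least $n/(10q)$ main rows;*
- *(T2) whenever $|V(S)|\ge M$, fewer than $\alpha n/2$ main rows agree on $S$ with another row.* □

**Proof sketch:** A row shows at most one of its bits on $E[K]$. By (G3), most rows show at least $2\log n$ bits on $S$ (Appendix E). □

**Proof of Theorem 3:** We first bound the success probability for any admissible $t$, allowing up to $\alpha n/2$ extra rows.

*(1) No safe view is useful under $u_0$.* Let $(S,R)$ be 2-anonymous with $|R|\ge\alpha n$. At least $\alpha n/2$ main rows then agree on $S$ with another row. By (T2), $|V(S)|<M$. By (U2), $u_0(S)\le3/M<\alpha$.

*(2) Few indices are noticed.* Take an algorithm that makes at most $y$ queries, fix its coins, and answer its queries by $u_0$. Consider the queried sets and the attribute set it outputs. By (U3), all but $(y+1)\tau$ good indices $i$ have $u_i=u_0$ on all of these sets. For such $i$ the run on $u_i$ is identical, and by step (1) its output is not both $\alpha$-adequate and 2-anonymous. We have $N\ge n^{1/(2s)}$. So by (F3), for a uniformly random good $i$ the success probability is at most
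$$(y+1)\,\tau\,n^{-t/(500s)}.\tag{2}$$
Averaging over the coins, the same bound holds for some fixed $i$.

*(3) Choice of parameters.* Use no extra rows, and put $t=\lfloor\alpha\kappa/10^5\rfloor$. Then $10q\le\kappa$, so (U1) and (T1) give (a). For large $C$ we have $t\ge2s$ and $t/(500s)\ge4\kappa/(C\log\log n)$. With $y=n^{\kappa/(C\log\log n)}\ge n$, the bound (2) is at most $2\tau/y^3\le1/n$. This gives (b). □

**Corollary 8:** *Fix $\alpha\in(0,1)$, and consider binary tables and algorithms that make polynomially many queries.*

*(a) The optimal ratio is $(1\pm o(1))\log n/\log\log\log n$.*

*(b) No algorithm guarantees risk $\psi(\mathsf{OPT})$ for a nondecreasing function $\psi(x)=2^{o(2^x)}$.*

*(c) Under the promise $2^{\mathsf{OPT}}\le\kappa(n)$, anonymity $n^{1-o(1)}$ is achievable if $\kappa\le\log\log n-\omega(1)$. Anonymity 2 is not achievable if $\kappa=\omega(\log\log n)$.* □

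**Proof:** Theorem 2 gives the positive statements. Suppose that an algorithm makes at most $(nm)^c$ queries, with $c\ge1$. Apply Theorem 3 with $\kappa=2cC\log\log n$. On some instance with $\mathsf{OPT}\le\log\kappa=\log\log\log n+O(1)$, with probability at least $1-1/n$, its output is inadequate or has risk $\log n=2^{\kappa/(2cC)}$. All three negative statements follow. □

## 6 INFORMATION-DETERMINED UTILITIES

The utilities of Section 5 may reward an attribute that is a function of those already released. This can happen for a restricted learner, but not for one that exploits all the released information. Excluding it changes the ratio only from $\log n/\log\log\log n$ to order $\log n/\log\log n$.

**Theorem 9:** *Fix $\alpha\in(0,1)$ and an integer $c\ge1$. There is a constant $C'$ such that, for all large $n$, there are a binary table with $n$ rows and at most $n$ attributes, and a family of information-determined utilities, each with $\mathsf{OPT}\le C'\log\log n$. For every randomized algorithm making at most $n^c$ queries, some utility in the family makes it return an $\alpha$-adequate 2-anonymous view with probability at most $1/n$.* □

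**Proof sketch:** By (U4), every set with utility below 1 is small. Sparse extra rows ensure that no small set determines another attribute. Coloring these rows keeps the classes of the hidden clique large (Appendix F). □

Such an algorithm has ratio at least $\log n/(C'\log\log n)$. This matches Theorem 2 up to a constant depending on $c$ and $\alpha$.

## 7 CONCLUSION

For binary tables and a black-box submodular utility, the best risk guarantee with polynomially many queries is doubly exponential in the lossless optimum. Anonymity can be lost entirely once that optimum has $\omega(\log\log n)$ classes. Guarantees such as that of [1] must therefore rest on further structure in the table or the utility.

These are worst-case asymptotic results with large constants, so they do not predict behavior on the benchmarks of [1]. The hard utilities are matroid rank functions, and we do not realize them as accuracies of a particular learner. Open problems include (a) the exact query exponent, (b) coverage utilities, and (c) views that suppress individual cells.

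## REFERENCES

[1] Z. Guo, S. Liu, W. Fan, and J. Jin. Privacy–Utility Optimization for Training Data Minimization. *PVLDB* 20(1), 2027.

[2] P. Samarati. Protecting Respondents' Identities in Microdata Release. *IEEE TKDE* 13(6), 2001.

[3] A. Meyerson and R. Williams. On the Complexity of Optimal K-Anonymity. *PODS*, 2004.

[4] P. Bonizzoni, G. Della Vedova, and R. Dondi. The k-Anonymity Problem is Hard. arXiv:0707.0421.

[5] A. Srivastava and S. Teng. Submodular Maximization under Supermodular Constraint: Greedy Guarantees. arXiv:2602.16240.

[6] R. Iyer and J. Bilmes. Submodular Optimization with Submodular Cover and Submodular Knapsack Constraints. arXiv:1311.2106.

[7] Z. Svitkina and L. Fleischer. Submodular Approximation: Sampling-Based Algorithms and Lower Bounds. *SIAM J. Comput.* 40(6), 2011.

[8] M.-F. Balcan and N. Harvey. Submodular Functions: Learnability, Structure, and Optimization. *SIAM J. Comput.* 47(3), 2018.

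[9] P. Manurangsi, A. Rubinstein, and T. Schramm. The Strongish Planted Clique Hypothesis and Its Consequences. arXiv:2011.05555.

[10] D. Achlioptas and A. Coja-Oghlan. Algorithmic Barriers from Phase Transitions. *FOCS*, 2008.

[11] D. Gamarnik and M. Sudan. Limits of Local Algorithms over Sparse Random Graphs. *Ann. Probab.* 45(4), 2017.

[12] G. Nemhauser, L. Wolsey, and M. Fisher. An Analysis of Approximations for Maximizing Submodular Set Functions I. *Math. Programming* 14, 1978.

## A PROOF OF THEOREM 2

**Proof:** Let $S^*$ attain OPT. If $\mathsf{OPT}=0$, then all attributes of $S^*$ are constant, and the algorithm returns risk 0. Otherwise $S^*$ induces between 2 and $\kappa$ classes, and $\mathsf{OPT}\ge1$.

*(1) A small comparator.* Each attribute of $S^*$ is a binary function of the class. Hence some $p\le2^\kappa$ bundles together have utility 1.

If $u$ is information-determined, scan $S^*$ and keep an attribute only when it splits a current class. This keeps fewer than $\kappa$ attributes and induces the same partition. In this case we may take $p\le\kappa$.

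*(2) Retention.* By monotonicity and submodularity, one of these $p$ bundles has marginal utility at least $(1-u(S))/p$. Each step therefore multiplies $1-u(S)$ by at most $1-1/p$. Thus $j\le\lceil p\ln\frac1{1-\alpha}\rceil$.

*(3) Eviction.* There are at most $2^j$ classes, so at most $(1-\alpha)n$ rows are deleted. The remaining view is $\alpha$-adequate and has risk at most $j+\log\frac1{1-\alpha}=O(p)$.

*(4) The ratio.* If $\kappa\le\frac12\log\log n$, the risk is $O(\sqrt{\log n})$, and so is the ratio. Otherwise $\mathsf{OPT}\ge\log\log\log n-1$, while the risk is at most $\log n$.

For information-determined utilities, split at $\kappa=\log n/(\log\log n)^2$. Below this value the ratio is $O(\kappa)=o(\log n/\log\log n)$. Above it, $\mathsf{OPT}\ge(1-o(1))\log\log n$. □

## B PROOF OF LEMMA 4

**Proof:** Draw the words uniformly and independently. For each pair of vertices, toss an independent coin with success probability $p=N^{-1.98/t}$. Join the pair if the coin succeeds and the two vertices share no type. Then (G2) always holds.

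*(1) Expected number of cliques.* Let $X$ count the $t$-cliques, and let $\mu=\mathbb E X$. The probability that $t$ given vertices pairwise share no type is
$$\prod_{i<t}(1-i/q)^\ell\ge e^{-\ell t^2/q}\ge N^{-t/400},$$
because $\ell\le17\ln N/\alpha$. Also $\binom Nt\ge(N/t)^t\ge N^{t-t/400}$ and $p^{\binom t2}\ge N^{-0.99t}$. Hence $\mu\ge N^{t/200}$.

*(2) Planting.* Choose a uniform $t$-set $K$, and condition the experiment on $K$ being a clique. This multiplies the probability of each outcome by $X/\mu$. Under the new law, $X<\mu/4$ therefore has probability at most $1/4$. So (G4) holds with probability at least $3/4$.

Given $K$, the words outside $K$ and the coins of pairs not inside $K$ keep their original independent distributions. We work under this law.

*(3) Sparsity.* Suppose that $W$ violates (G1), and has $i$ vertices in $K$ and $j$ outside. At most $ti/2$ of its edges lie inside $K$. So more than $f=0.51tj+0.01ti$ coins succeed on its other pairs, and in particular $j\ge1$.

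By (1), $M^2p\le N^{-1.97/t}$. For a fixed $W$, this event thus has probability at most $(M^2p)^f\le N^{-1.004j-0.019i}$. There are at most $t^iN^j$ such sets $W$. So (G1) fails with probability at most
$$\sum_{i\ge0}\big(tN^{-0.019}\big)^i\sum_{j\ge1}N^{-0.004j}=o(1).$$

*(4) Spread.* Let $Z$ be a set of at least $\alpha\ell q/8$ types. A vertex outside $K$ has no type in $Z$ with probability at most $e^{-|Z|/q}\le N^{-2}$. So the probability that some $\ell q$ vertices outside $K$ all miss $Z$ is at most $N^{-\ell q}$.

There are at most $2^{\ell q}$ sets $Z$. Hence, with probability $1-o(1)$, each of them is missed by fewer than $t+\ell q$ vertices in all.

Now suppose that $W$ violates (G3), and let $Z$ be the set of types had by fewer than $B$ of its vertices. Then $|W|<t+\ell q+B\ell q\le M$, a contradiction.

All four properties therefore hold together with positive probability. □

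## C PROOF OF LEMMA 5

**Proof:** A *spot* is a nonempty vertex set $X$ with $|X|\le1.04t$ whose induced subgraph has minimum degree at least $0.98t$. Every $t$-clique is a spot.

Let $X$ be a spot, and let $Y$ be disjoint from $X$ with $|Y|\le t$. Let $e_Y$ count the edges inside $X\cup Y$ that touch $Y$. The spot spans at least $0.49t|X|$ edges, so (G1) gives
$$e_Y\le0.51t|Y|+0.02t|X|\le0.51t|Y|+0.021t^2.\tag{3}$$

*(1) Hulls are small.* The *hull* $X^*$ consists of $X$ and all vertices with at least $0.75t$ neighbors in $X$. Take any $Y\subseteq X^*\setminus X$ with $|Y|\le t$. Then $e_Y\ge0.75t|Y|$, so (3) gives $|Y|\le0.0875t$. Therefore $|X^*\setminus X|\le0.1t$ and $|X^*|\le2t$.

*(2) The overlap gap.* Let $X'$ be a spot with $|X\cap X'|>t/2$, and put $Y=X'\setminus X$. Then $|Y|<0.54t$, and
$$e_Y\ge0.98t|Y|-|Y|^2/2\ge0.71t|Y|.$$
By (3), $|Y|\le0.105t$. Each vertex of $Y$ thus has at least $0.875t$ neighbors in $X$. Hence $X'\subseteq X^*$.

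*(3) The family.* Take a maximal family of spots $X_1,\dots,X_Q$ whose pairwise intersections have at most $t/2$ vertices. Put $A_i=E[X_i^*]$. Every spot meets some $X_i$ in more than $t/2$ vertices. By step (2), every spot lies in some $X_i^*$.

A hull has at most $4^t$ subsets, so $|A_i|\le4^t$. For $i\ne j$, step (1) gives $|X_i^*\cap X_j^*|\le0.7t$. For integers $0\le x\le t$ and $0\le d\le t$, we have $\binom xd\le(x/t)^d\binom td$. Hence $|A_i\cap A_j|\le0.7^sr\le r/M^5$. This proves (F1).

Each $t$-clique lies in a hull, and each hull contains at most $4^t$ of them. By (G4), at least $N^{t/200}/4^{t+1}\ge N^{t/250}$ indices are good. This proves (F3).

*(4) Covering.* Let $|W|\le M$. By (G1), every nonempty subset of $W$ induces a subgraph with a vertex of degree at most $1.02t$. So $W$ can be ordered such that each vertex has at most $1.02t$ later neighbors.

Let $Y_v$ consist of $v$ and its later neighbors. Then $|Y_v|\le1.04t$, and each member of $E[W]$ lies in $Y_v$ for its first vertex $v$.

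From $Y_v$, repeatedly remove a vertex with fewer than $0.98t$ remaining neighbors. Since $s\le t/2$, each removal destroys at most
$$\binom{\lfloor0.98t\rfloor}{s-1}\le0.98^{s-1}\binom t{s-1}\le r/M^5$$
cliques of size $s$. What remains is empty or a spot, and a spot lies in one hull.

Let $J$ collect one such hull for each $v$ with a nonempty remainder. Then $|J|\le M$, and at most $M\cdot2t\cdot r/M^5\le r/M^3$ members of $E[W]$ lie outside $A(J)$. This proves (F2). □

## D PROOF OF LEMMA 6

**Proof:** Put $\lambda=r/M^5$, so that $2\lambda\tau\le b$. Note that
$$h(S,J)=h(\emptyset,J)+|S\setminus A(J)|.$$
By (F1) and inclusion–exclusion, every $J$ with $|J|\le2\tau$ satisfies
$$b|J|\ \ge\ h(\emptyset,J)\ \ge\ b|J|-\lambda|J|^2/2\ \ge\ b|J|/2.\tag{4}$$

*(1) Rank function.* By (4) and $h(\emptyset,\emptyset)=0$, we have $\rho_I(\emptyset)=0$. For fixed $J$, the function $h(\cdot,J)$ is integer-valued and monotone, with increments at most 1. These properties pass to $\rho_I$.

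For submodularity, take $S$ and $S'$. If either has value $r$, then so does $S\cup S'$, and the inequality follows from monotonicity. Otherwise let $J$ and $J'$ attain the two minima. As a function of the pair $(S,J)$, $h$ is a coverage function minus an additive one, so it is submodular. Thus
$$\rho_I(S)+\rho_I(S')\ge h(S\cup S',J\cup J')+h(S\cap S',J\cap J').$$
The last term is at least $\rho_I(S\cap S')$. If $|J\cup J'|\le\tau$, the other term on the right is at least $\rho_I(S\cup S')$ by definition. If not, (4) shows that it is at least $b\tau/2\ge r\ge\rho_I(S\cup S')$.

*(2) Proof of (U1).* We have $|E[K]|=r$. If $i\notin J$ and $|J|\le\tau$, then (F1) and (4) give
$$h(E[K],J)\ge b|J|/2+r-\lambda|J|\ge r.$$

*(3) Proof of (U2).* Apply (F2) to $W=V(S)$. The resulting $J$ has $|J|\le M\le\tau$. By (4) and (1),
$$h(S,J)\le bM+r/M^3\le r/M+M+r/M^3\le3r/M.$$

*(4) Proof of (U3).* We always have $u_0(S)\le u_i(S)\le1$, which settles the case $u_0(S)=1$. Otherwise fix a set $J$ attaining $\rho_{[Q]}(S)$. It is also admissible for every $i\notin J$, and so $u_i(S)=u_0(S)$ for those $i$.

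*(5) Proof of (U4).* Some $J$ with $|J|\le\tau$ has $h(S,J)<r$. By (4), $|S\setminus A(J)|<r$. By (F1), $|A(J)|\le\tau4^t$. □

## E PROOF OF LEMMA 7

**Proof:** Each type is assigned between $n/(4\ell q)$ and $2n/(\ell q)$ main rows.

*(1) Cliques are safe.* A vertex $v$ has $\ell$ types, which together hold at least $n/(4q)$ main rows. By Hoeffding's inequality, the following holds with probability $1-2Ne^{-\Omega(n/q)}$. For every $v$ and each bit value, at least $n/(10q)$ of these rows have $x_{z,v}$ equal to that value.

Let $K$ be a $t$-clique and $z$ a main row. By (G2), at most one $v\in K$ has the type of $z$. If this $v$ exists and $x_{z,v}=1$, the pattern of $z$ on $E[K]$ is the indicator of $\{e:v\in e\}$. Otherwise the pattern is zero. Each of these patterns is taken by at least $n/(10q)$ main rows, which proves (T1).

*(2) Reduction to small sets.* If $|V(S)|\ge M$, then some at most $M$ members of $S$ already use $M$ vertices. Rows that agree on $S$ also agree on this subset. It therefore suffices to prove (T2) for $|S|\le M$, and there are at most $(n+1)^M$ such sets. Fix one.

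*(3) Rich rows rarely collide.* Call a main row *rich* if at least $B$ vertices of $V(S)$ have its type. By (G3), fewer than $\alpha n/4$ main rows are not rich. The pattern of a rich row on $S$ determines at least $B$ of its bits. So it takes any given pattern with probability at most $2^{-B}\le n^{-2}$.

Reveal all other rows first, and then the rich rows one at a time. Call a rich row a *repeat* if it agrees on $S$ with an earlier row. Given the past, this has probability at most $1/n$. Hence there are at least $\alpha n/8$ repeats with probability at most $2^nn^{-\alpha n/8}$. This is $o((n+1)^{-M})$, so with probability $1-o(1)$ every $S$ has fewer repeats.

*(4) Counting.* Consider a rich row that shares its class with another row but is not a repeat. It is the first row of that class, and the second row is then a repeat. So the rich rows that share a class number at most twice the repeats, which is less than $\alpha n/4$. Adding the rows that are not rich proves (T2). □

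## F PROOF OF THEOREM 9

**Proof:** Use the construction of Section 5 with $t=500(c+3)s$. Then $t$ and $q$ are $O(\log\log n)$, so $L$ and $2^q$ are $(\log n)^{O(1)}$.

*(1) Extra rows.* Give each attribute $e$ the *color* $\{a_v(1):v\in e\}\subseteq[q]$. By (G2), the members of $E[K]$ have distinct colors for every $t$-clique $K$.

Take $\lfloor\alpha n/2\rfloor$ extra rows and divide them evenly among the $2^q$ subsets of $[q]$. Each color receives at least $n'=\lfloor\alpha n/2^{q+2}\rfloor=n/(\log n)^{O(1)}$ rows. In an extra row, each attribute of the row's color is 1 independently with probability $1/(2L)$. All other attributes are 0.

With probability $1-o(1)$, the following two statements hold.

- (X1) Every attribute equals 1 in at least $n'/(4L)$ extra rows.
- (X2) For every $S$ with $|S|\le L$ and every $e\notin S$, two extra rows vanish on $S$ and differ at $e$.

Statement (X1) follows from a Chernoff bound and a union bound. For (X2), a row with the color of $e$ vanishes on $S$ with probability at least $1/2$. It therefore vanishes on $S$ and has a prescribed value at $e$ with probability at least $1/(4L)$. So (X2) fails with probability at most $2(n+1)^{L+1}e^{-n'/(4L)}=o(1)$.

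Fix extra rows satisfying both statements, and then fix main rows satisfying Lemma 7.

*(2) The utilities are information-determined.* Let $S$ and $S'$ induce the same partition, and suppose that $u_i(S)<1$. By (U4), $|S|\le L$. By (X2), every attribute outside $S$ splits a class of $S$, so $S'\subseteq S$. Then $u_i(S')<1$, and by symmetry $S=S'$. Thus two distinct sets with the same partition both have utility 1.

*(3) The optimum is small.* Let $K$ be a $t$-clique with $E[K]\subseteq A_i$. Its attributes have distinct colors, so an extra row has at most one 1 on $E[K]$. By (X1) and (T1), every class of $(E[K],[n])$ has at least
$$\min\{n'/(4L),\ n/(10q)\}=n/(\log n)^{O(1)}$$
rows. By (U1), $\mathsf{OPT}=O(\log\log n)$ for every $u_i$.

*(4) Queries.* There are at most $\alpha n/2$ extra rows, so the bound (2) applies. With $y=n^c$, it gives success probability at most $(n^c+1)\tau n^{-(c+3)}\le1/n$. □
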